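\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Error Bounds at Every Width for Single Hidden Layer Networks with ELU, Softsign and Related Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goebbels studied the sharpness of error bounds for univariate networks with $n$ hidden neurons by means of a non-linear uniform boundedness principle. It gives lower estimates along a subsequence. Under the same hypotheses we obtain lower estimates for every $n$, together with a best possible smoothness bound for the counterexample. We also prove a Bernstein-type inequality for activation functions that are piecewise exponential with real exponents or piecewise rational with real poles. The weights are not restricted in any way. The inequality yields an inverse theorem and the exact approximation order of ELU and softsign networks: each Lipschitz class of order $\alpha$ contains a function whose errors are of size $n^{-\alpha}$ for all $n$ and in all $L^p$ norms. For ELU, the earlier lower estimate had order $n^{-2\alpha}$ along a subsequence. For the logistic function, the known lower estimate is extended to all $n$, but its logarithmic factor is not removed.
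\end{abstract}

\section{Introduction}

Consider networks with one input, one output and $n$ hidden neurons that share an activation function $\sigma:\R\to\R$. On $[0,1]$ they realize the set
$$\Phi_{n,\sigma}:=\Big\{x\mapsto\sum_{k=1}^n a_k\sigma(b_kx+c_k): a_k,b_k,c_k\in\R\Big\}.$$
Our main examples are
\begin{alignat*}{2}
\sigma_e(x)&:=\begin{cases}\alpha_0(e^x-1),&x<0\\ x,&x\ge0\end{cases}&\qquad&\text{(ELU, $\alpha_0\ne0$)},\\
\sigma_s(x)&:=x/(1+|x|)&&\text{(softsign)},\\
\sigma_a(x)&:=1/2+\arctan(x)/\pi&&\text{(inverse tangent)},\\
\sigma_l(x)&:=1/(1+e^{-x})&&\text{(logistic function)}.
\end{alignat*}
Let $X^p:=L^p[0,1]$ for $0<p<\infty$ and $X^\infty:=C[0,1]$, with the usual (quasi-)norms $\|\cdot\|_p$. The error of best approximation and the modulus of smoothness of order $r\in\N$ are
$$E(\Phi_{n,\sigma},f)_p:=\inf_{g\in\Phi_{n,\sigma}}\|f-g\|_p,\qquad
\omega_r(f,\delta)_p:=\sup_{0<h\le\delta}\|\Delta_h^rf\|_{L^p[0,1-rh]},$$
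where $\Delta_h^r$ is the $r$th forward difference. If $\sigma$ is infinitely differentiable and not a polynomial on some open interval, as in all four examples, then \cite[Theorem 2.2]{G} states that
\begin{equation}\label{direct}
E(\Phi_{n,\sigma},f)_p\le C\,\omega_r(f,1/n)_p,\qquad f\in X^p,\ 1\le p\le\infty,\ n>r.
\end{equation}

Rates will be described by abstract moduli of smoothness. These are continuous, increasing, sub-additive functions $\omega$ on $[0,\infty)$ that vanish exactly at $0$. They satisfy
\begin{equation}\label{quasi}
\omega(t)/t\le2\,\omega(u)/u\qquad\text{for }0<u\le t.
\end{equation}
Goebbels \cite[Theorem 3.1]{G} adapted the quantitative uniform boundedness principle of Dickmeis, Nessel and van Wickeren \cite{DNW} to the non-linear sets $\Phi_{n,\sigma}$. For each $\omega$ with
\begin{equation}\label{odd}
\lim_{\delta\to0+}\omega(\delta)/\delta=\infty
\end{equation}
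he obtained a function $f$ such that
\begin{equation}\label{old}
\omega_r(f,\delta)_p=O(\omega(\delta^r)),\qquad
\limsup_{n\to\infty}\frac{E(\Phi_{n,\sigma},f)_p}{\omega(\varphi(n))}>0.
\end{equation}
Here $\varphi(n)=n^{-r}$ for splines, rational functions and $\sigma_a$. For $\sigma_l$ and $p=\infty$ he obtained $\varphi(n)=(n[1+\log_2n])^{-r}$, in line with the worst case bound of Maiorov and Meir \cite{MM}; see \cite{G2} for several variables. For $\sigma_e$ and $p=\infty$ he only reached $\varphi(n)=n^{-2r}$, because counting zeroes piece by piece gives a bound of order $n^2$. He called this estimate improvable and noted the same difficulty for $\sigma_s$.

Thus (\ref{old}) leaves two questions. It allows the errors to be far smaller than the upper bound for most $n$, and for several activation functions its order differs from that of (\ref{direct}).

Lower estimates for all $n$ are the subject of lethargy theorems. Non-linear versions are due to Brudnyi and to Almira and Oikhberg, see \cite[Theorems 1.1 and 3.3]{AO}, and networks are treated in \cite{ALRV}. These statements do not prescribe a modulus of smoothness for the counterexample. In Section \ref{secUBP} we prove a theorem that controls both the errors and the smoothness, under the hypotheses of \cite[Theorem 3.1]{G}. It contains that theorem. It also replaces the limit superior by a limit inferior whenever $\omega$ satisfies the Bari--Stechkin condition \cite{BS}
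\begin{equation}\label{BS}
\delta\int_\delta^1\frac{\omega(t)}{t^2}\,dt\le C\,\omega(\delta),\qquad0<\delta\le1.
\end{equation}
This holds for $\omega(\delta)=\delta^\beta$, $0<\beta<1$, and it cannot be weakened in the abstract setting.

For the second question, the usual tools are bounds for numbers of zeroes and of sign patterns. The latter, as used in \cite{MM}, lose a logarithm when the degrees of the polynomials involved grow with $n$. We use a Bernstein-type inequality instead. Such inequalities are known for free knot splines (Petrushev \cite{Pet}), for rational functions (Pekarskii \cite{Pek}) and for real exponential sums (Borwein and Erd\'elyi \cite{BE}). The first of them leads to inverse theorems for networks with piecewise polynomial activation \cite{GKNV}. An ELU network, however, may have about $n$ pieces with about $n$ exponentials on each, so that working piece by piece again costs $n^2$.

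In Section \ref{secInv} we show that the true cost is linear in $n$. The inverse estimate that was refuted in \cite[Section 2]{G} then turns out to have a valid counterpart, in which the modulus is measured in a weaker quasi-norm. Section \ref{secSharp} combines both tools. For ELU and softsign, and for every $\omega$ with (\ref{BS}), we find $f\in C[0,1]$ with $\omega_r(f,\delta)_\infty=O(\omega(\delta^r))$ and
$$\omega(n^{-r})\le E(\Phi_{n,\sigma},f)_p\le C\,\omega(n^{-r})\qquad\text{for all }n\in\N,\ 1\le p\le\infty.$$

\section{Higher Order Inverse Estimates}\label{secInv}

We call $\sigma$ \emph{admissible} if finitely many breakpoints divide $\R$ into open intervals such that one of the following conditions holds.
\begin{itemize}
\item[(E)] On each interval, $\sigma$ is a linear combination of functions $x^je^{\beta x}$ with $j\in\N\cup\{0\}$ and $\beta\in\R$.
\item[(R)] On each interval, $\sigma$ is a rational function whose poles are real and lie outside the closure of that interval.
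\end{itemize}
Continuity is not required. ELU satisfies (E), softsign satisfies (R), and splines with finitely many knots satisfy both.

Networks are extended by zero outside $[0,1]$. We write $|B|$ for Lebesgue measure and $Mg(x):=\sup_{\rho>0}(2\rho)^{-1}\int_{x-\rho}^{x+\rho}|g|$ for the Hardy--Littlewood maximal function.

\begin{theorem}[Bernstein-Type Inequality]\label{thB}
Let $\sigma$ be admissible. For all $n\in\N$, $g\in\Phi_{n,\sigma}$ and $\lambda>0$ there is a measurable set $B_\lambda\subset[0,1]$ with $|B_\lambda|\le C_\sigma n/\lambda$ that has the following property. If $x\in[0,1]\setminus B_\lambda$, then $[x-1/\lambda,x+1/\lambda]\subset(0,1)$, the function $g$ is analytic on this interval, and
\begin{equation}\label{bern}
\max_{|u-x|\le1/\lambda}|g^{(r)}(u)|\le C_r\,\lambda^r\,Mg(x),\qquad r\in\N.
\end{equation}
The constant $C_\sigma$ depends only on $\sigma$, and $C_r$ only on $r$.
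\end{theorem}

The example $\sigma=\sin$ shows that complex exponents cannot be allowed in (E).

The proof uses that neighboring pieces of $g$ differ by functions with few terms. We continue the pieces into the upper half plane $\HH$ and bound all of them at once by a maximum principle. This takes three lemmas. For standard facts on subharmonic functions and harmonic measure see \cite{Ran}, and for maximal functions and Poisson integrals see \cite{St}. Until Theorem \ref{thB} is proved, $C$ and $c$ denote positive absolute constants, and we write $z=x+iy$, $w=u+iv$, $\partial=d/dz$ and
$$\eta:=10^{-4}.$$

For a polynomial $q\not\equiv0$ with only real zeroes we define a finite-dimensional complex space of holomorphic functions on $\HH$:
$$W(q):=\begin{cases}\{F:q(\partial)F=0\}&\text{in case (E)},\\
\{R/q: R\text{ a polynomial},\ \deg R<2\deg q\}&\text{in case (R)}.\end{cases}$$
Then $W(1)=\{0\}$, and $W(q)\subset W(\tilde q)$ if $q$ divides $\tilde q$. All pieces of $\sigma$ lie in one space $W(q)$ with $d:=\deg q\ge1$. Hence all pieces of the $k$th neuron $a_k\sigma(b_kx+c_k)$ lie in a space $W(q^{[k]})$ with $\deg q^{[k]}=d$. If $b_k=0$ we take $q^{[k]}(x)=x^d$.

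The \emph{knots} of a neuron are $0$, $1$ and, if $b_k\ne0$, the points $t\in(0,1)$ for which $b_kt+c_k$ is a breakpoint. Let $T$ be the set of all knots of all neurons. For $t\in T$ let $q_t$ be the product of the $q^{[k]}$ over the neurons that have the knot $t$, and let $m_t:=\deg q_t\ge1$. If $\sigma$ has $l$ breakpoints, then
\begin{equation}\label{N}
N:=\sum_{t\in T}m_t\le d(l+2)n.
\end{equation}
The components of $\R\setminus T$ are called \emph{gaps}. For $\xi\notin T$ let $g_\xi$ be the analytic continuation of $g$ from the gap that contains $\xi$. It is holomorphic off the real axis and near the closure of this gap. For an interval $I$ put
$$m(I):=\sum_{t\in T\cap I}m_t,\qquad W_I:=W\Big(\prod_{t\in T\cap I}q_t\Big).$$
The two pieces that meet at $t$ differ by an element of $W(q_t)$. Therefore
\begin{equation}\label{jump}
g_\xi-g_{\xi'}\in W_I\qquad\text{for }\xi,\xi'\in I\setminus T.
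\end{equation}

We need Tur\'an's lemma, see \cite{Naz} or \cite[Theorem 1.1]{FY}: if $Y(s)=\sum_{j=1}^k\gamma_je^{i\beta_js}$ with $\gamma_j\in\mathbb C$, $\beta_j\in\R$, and if $I'\subset I''$ are intervals, then
$$\sup_{I''}|Y|\le(C|I''|/|I'|)^{k-1}\sup_{I'}|Y|.$$
By passing to limits of divided differences, the lemma extends to repeated frequencies, and in particular to polynomials of degree less than $k$. It follows that for $F\in W_I$, $u\in\R$ and $0<y/2\le v\le2y$
\begin{equation}\label{turan}
|F(u+iv)|\le C^{m(I)}\max_{3\eta y\le s\le4\eta y}|F(u+is)|.
\end{equation}
In case (E), apply the lemma to $F(u+is)$. In case (R), apply it to the numerator and use that the modulus of the denominator increases with $s>0$.

For $z\in\HH$ let $D_z$ be the closed disc with center $z$ and radius $y/5$, and let
$$I_z:=(x-4y,x+4y),\qquad I_z^*:=[x-8y,x+8y].$$
The first lemma gives a superharmonic majorant for the local number of knots. Its construction uses the Calder\'on--Zygmund stopping time and the Marcinkiewicz integral, cf.\ \cite[Chapter I]{St}.

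\begin{lemma}\label{laW}
For each $\Lambda>0$ there are numbers $\varrho_t\ge1$, $t\in T$, such that
$$U(z):=\Lambda^2+\sum_{t\in T}\frac{\varrho_t}{|z-t|^2},\qquad\psi(z):=y\sqrt{U(z)}$$
have the following properties.
\begin{itemize}
\item[(a)] $|\{x\in\R:U(x)>2\Lambda^2\}|\le7N/\Lambda$, where $U:=\infty$ on $T$.
\item[(b)] $m(I_z^*)\le C\psi(z)$ for $z\in\HH$.
\item[(c)] $\psi$ is superharmonic on $\HH$, and $1/3\le\psi(\zeta)/\psi(z)\le3$ if $|\zeta-z|\le y/2$.
\item[(d)] If $\dist(x,T)\le6y$, then the mean value of $\psi$ over the boundary of $D_z$ is at most $\psi(z)-c\,\psi(z)^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_1,J_2,\dots$ be the maximal half-open dyadic intervals with $m(J)>\Lambda|J|$. They are disjoint, they cover $T$, and $m(J_j)\le2\Lambda|J_j|$. Put $\varrho_t:=m_t\,m(J_j)$ for $t\in J_j$.

(a) The concentric triples $3J_j$ have total length at most $3N/\Lambda$. Outside their union, the integral of $U-\Lambda^2$ is at most $\sum_j2m(J_j)^2/|J_j|\le4\Lambda N$. Now apply Markov's inequality.

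(b) A dyadic interval $J$ either satisfies $m(J)\le\Lambda|J|$ or is contained in some $J_j$. In both cases
$$m(J)^2\le\Lambda^2|J|^2+\sum_{t\in T\cap J}\varrho_t.$$
Cover $I_z^*$ by at most two dyadic intervals $J$ that meet it and have length in $(16y,32y]$. Their points are within $41y$ of $z$. Thus $m(J)\le41\psi(z)$.

(c) The function $V:=yU$ is positive and harmonic on $\HH$, and $\psi=\sqrt{yV}$. Harnack's inequality gives $1/3\le V(\zeta)/V(z)\le3$, which implies the stated bounds. From $\Delta\log V=-|\nabla\log V|^2$ and the same identity for $y$ we get
\begin{equation}\label{lap}
\Delta\psi=-\tfrac14\psi\,|\nabla\log V-\nabla\log y|^2=-\tfrac14\psi\,|\nabla\log U|^2\le0.
\end{equation}

(d) For $\zeta\in D_z$, the derivative of $U$ in the vertical direction has modulus
$$2\im\zeta\sum_{t\in T}\varrho_t|\zeta-t|^{-4}\ge cy^{-3},$$
and $U(\zeta)\le C\psi(z)^2y^{-2}$ by (c). So (\ref{lap}) gives $-\Delta\psi\ge\gamma:=cy^{-2}\psi(z)^{-3}$ on $D_z$. Apply the mean value inequality to the superharmonic function $\psi(\zeta)+\gamma|\zeta-z|^2/4$.
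\end{proof}

We now attach a holomorphic function to each $z\in\HH$. Let $\Gamma$ be the closed flat rhombus with vertices $\pm1+5i\eta$, $i\eta$ and $9i\eta$, and put $\Gamma_z:=x+y\Gamma$. If $|\zeta-z|\le y/2$, then
\begin{equation}\label{geom}
\{\re\zeta+is:3\eta y\le s\le4\eta y\}\subset\Gamma_z\cap\Gamma_\zeta,\qquad I_z\cup I_\zeta\subset I_z^*.
\end{equation}
By (\ref{jump}), the affine space $\mathcal A_z:=g_\xi+W_{I_z}$ does not depend on $\xi\in I_z\setminus T$. Moreover, $I_w\subset I_z$ implies $\mathcal A_w\subset\mathcal A_z$. Choose
$$F_z\in\mathcal A_z\quad\text{such that}\quad\max_{\Gamma_z}|F_z|\ \text{ is minimal.}$$
If $I_z$ contains no knot, then $F_z=g_x$. If $I_z\not\subset[0,1]$, then $0\in\mathcal A_z$ and so $F_z=0$. In particular, $F_z=0$ for $y>1/8$.

Fix $\epsilon>0$, and let $P$ be $\epsilon$ plus the Poisson integral of $|g|$. For a number $K\ge1$, to be chosen below, put
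$$\Omega:=Pe^{K\psi},\qquad A:=\sup\Big\{\frac{|F_z(w)|}{\Omega(w)}:z\in\HH,\ w\in D_z\Big\}.$$
Both $\log P$ and $\log\Omega$ are superharmonic.

The number $A$ is finite. Indeed, let $I_z\subset[0,1]$, and let $g_\xi\in\mathcal A_z$ belong to a gap whose closure contains $x$. As $x$ ranges over this closure and $0<y\le1/8$, the sets $\Gamma_z\cup D_z$ stay in a compact set on which $g_\xi$ is holomorphic. There are finitely many gaps, so $|g_\xi|\le M_0$ on $\Gamma_z\cup D_z$ with $M_0$ independent of $z$. By minimality, $|F_z-g_\xi|\le2M_0$ on $\Gamma_z$. Now (\ref{turan}) and (\ref{geom}) give $|F_z|\le(1+2C^N)M_0$ on $D_z$, while $\Omega\ge\epsilon$.

Our aim is $A\le1$, so we may assume $A>0$. On the flat set $\Gamma_z$, the exponent $K\psi$ can be reduced considerably.

\begin{lemma}\label{laL}
With a constant $C$ that does not depend on $K$,
$$\max_{\Gamma_z}|F_z|\le C^{m(I_z)+1}A\,P(z)\,e^{K\psi(z)/12},\qquad z\in\HH.$$
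\end{lemma}

\begin{proof}
The substitution $w\mapsto x+yw$ preserves the type and degree of the spaces $W(q)$ and the form of $\psi$, and $P$ stays positive and harmonic. So let $z=i$. Write $W_{I_z}=W(q)$ and $m:=m(I_z)=\deg q$.

In case (E) let $k:=m$, $Q:=1$, and let $\beta_1,\dots,\beta_k$ be the zeroes of $q$. In case (R) let $k:=2m$, $Q:=q/|q(i)|$ and $\beta_1=\dots=\beta_k:=0$. In both cases the operator
$$LF:=\Big(\prod_{j=1}^k\frac{\partial-\beta_j}{k+|\beta_j|}\Big)(QF)$$
on holomorphic functions on $\HH$ has kernel $W(q)$. Hence $G:=LF$ is the same function for all $F\in\mathcal A_i$. We estimate $G$ and then invert $L$.

Let $\mathcal R:=\{u+iv:|u|\le2,\ \eta^3\le v\le1/2\}$ and $w\in\mathcal R$. Then $I_w\subset I_i$, so $G=LF_w$. Apply Cauchy's estimate $k$ times, each time reducing the radius by $v/(5k)$. This gives
$$|G(w)|\le(5/v)^k\max_{D_w}|QF_w|.$$
On $D_w$ we have $|Q|\le4^m$ because the zeroes are real, $P\le CP(i)$ by Harnack's inequality, and $\psi\le3\psi(w)$. By the definition of $A$,
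\begin{equation}\label{G}
\log|G(w)|\le\log\big(C^{m+1}AP(i)\big)+3K\psi(w),\qquad w\in\mathcal R.
\end{equation}
For $w\in\mathcal R$ and real $t$ we have $v|i-t|/|w-t|\le v+|w-i|\le3$. Therefore $\psi\le3\psi(i)$ on $\mathcal R$.

Let $w_0\in\Gamma$, and let $\nu$ be the harmonic measure of $\mathcal R$ at $w_0$. On the bottom side $S$ of $\mathcal R$ we have $\psi=\sqrt{\eta^3V}$. Since $V$ is harmonic and $\im w_0\ge\eta$, the Cauchy--Schwarz inequality gives
$$\int_S\psi\,d\nu\le\big(\eta^3V(w_0)\big)^{1/2}\le\eta\,\psi(w_0)\le3\eta\,\psi(i).$$
Comparison with the upper half disc of radius $1/4$ about $\re w_0+i\eta^3$ shows that the other three sides have harmonic measure at most $\frac4\pi\arctan(36\eta)\le46\eta$. Hence $\int\psi\,d\nu\le141\eta\,\psi(i)\le\psi(i)/36$. As $\log|G|$ is subharmonic, (\ref{G}) yields
\begin{equation}\label{G2}
\max_\Gamma|G|\le C^{m+1}AP(i)\,e^{K\psi(i)/12}.
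\end{equation}

If $m=0$ we are done. Otherwise, for $\beta\le0$, a right inverse of $(\partial-\beta)/(k+|\beta|)$ maps a holomorphic function $F$ to
$$w\mapsto(k+|\beta|)\int_{-1+5i\eta}^we^{\beta(w-\zeta)}F(\zeta)\,d\zeta.$$
For $w\in\Gamma$ we integrate along a straight segment. It lies in $\Gamma$ and has slope at most $1$ in modulus. Since
$$\int_{-\infty}^ue^{\beta(u-s)}e^{ks}\,ds=\frac{e^{ku}}{k+|\beta|},$$
this inverse has norm at most $\sqrt2$ with respect to $\max_{w\in\Gamma}|F(w)|e^{-k\re w}$. For $\beta>0$ we start at $1+5i\eta$ and get the same bound with the weight $e^{k\re w}$.

First invert all factors with $\beta_j\le0$, then the remaining ones. Each of the four changes between a weighted and the unweighted norm costs at most $e^k$. We obtain a holomorphic function $H$ on $\HH$ with
$$L(H/Q)=G,\qquad\max_\Gamma|H|\le(\sqrt2e^4)^k\max_\Gamma|G|.$$
Then $H/Q-F_i\in W(q)$, so $H/Q\in\mathcal A_i$. On $\Gamma$ we have $|1/Q|\le(1+2/\eta)^m$. The assertion follows from (\ref{G2}) and the minimality of $F_i$.
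\end{proof}

\begin{lemma}\label{laM}
If $K$ is a sufficiently large absolute constant, then $A\le1$.
\end{lemma}

\begin{proof}
Let $w\in D_z$. We may assume $y\le1/8$, and we distinguish two cases.

In the first case, $\dist(u,T)\le6v$. Then $I_z^*$ contains a knot, so $m(I_z^*)+1\le C\psi(z)$ by Lemma \ref{laW}(b). Let $\zeta$ be on the boundary of $D_w$. Then $|\zeta-z|\le y/2$, so that $P(z)\le3P(\zeta)$ and $\psi(z)\le3\psi(\zeta)$. By (\ref{jump}) and (\ref{geom}) we have $F_z-F_\zeta\in W_{I_z^*}$. Lemma \ref{laL} bounds both $F_z$ and $F_\zeta$ on the segment in (\ref{geom}). Thus (\ref{turan}) gives
$$|F_z(\zeta)-F_\zeta(\zeta)|\le C^{m(I_z^*)+1}AP(\zeta)e^{K\psi(\zeta)/4}\le AP(\zeta)e^{K\psi(\zeta)/2}$$
if $K$ is large enough. Since $|F_\zeta(\zeta)|\le A\Omega(\zeta)$ and $\psi(\zeta)\ge\psi(w)/3$, we get
$$|F_z(\zeta)|\le A\Omega(\zeta)\big(1+e^{-K\psi(w)/6}\big).$$
Take logarithms and average over $\zeta$. The function $\log|F_z|$ is subharmonic, $\log P$ is superharmonic, and Lemma \ref{laW}(d) applies at $w$. With $e^{-s}\le6s^{-3}$ we obtain
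$$\log\frac{|F_z(w)|}{A\Omega(w)}\le-\frac{cK}{\psi(w)^3}+e^{-K\psi(w)/6}\le\frac{-cK+6^4K^{-3}}{\psi(w)^3}\le-\frac1{\psi(w)^3}$$
for large $K$. Because $v\le1$, we have $\psi(w)^2\le\Lambda^2+\sum_t\varrho_t$. So there is $\theta<1$, independent of $z$ and $w$, with
\begin{equation}\label{case1}
|F_z(w)|\le\theta A\,\Omega(w).
\end{equation}

In the second case, $\dist(u,T)>6v\ge4.8y$. Then $I_z$ contains $u$ but no knot, and $F_z=g_u$. This function is zero if $u\notin[0,1]$. Otherwise $u$ lies in a bounded gap $(t,t')$, and $w$ lies in the triangle
$$\{\zeta:0<6\im\zeta<\min(\re\zeta-t,\ t'-\re\zeta)\}.$$
On this triangle, $\log|g_u|-\log\Omega$ is subharmonic and bounded above. At non-real points $\zeta$ of the two upper sides we have $F_\zeta=g_u$, and the first case gives $|g_u(\zeta)|\le\theta A\Omega(\zeta)$. At points of $(t,t')$ the function $P$ tends to $\epsilon+|g|$, so $|g_u|/\Omega$ has upper limit at most $1$. In the maximum principle for subharmonic functions that are bounded above, the two boundary points $t,t'$ may be ignored. Hence $|F_z(w)|\le\max\{1,\theta A\}\Omega(w)$.

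Together with (\ref{case1}) this shows $A\le\max\{1,\theta A\}$. Since $A$ is finite, $A\le1$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thB})]
Take $\Lambda:=\lambda/20$ and $B_\lambda:=\{x\in[0,1]:U(x)>2\Lambda^2\}$. The bound for $|B_\lambda|$ follows from Lemma \ref{laW}(a) and (\ref{N}).

Let $x\in[0,1]\setminus B_\lambda$. Since $\varrho_t\ge1$, all knots, including $0$ and $1$, have distance at least $1/\Lambda$ from $x$. Put $\rho:=2/\lambda=1/(10\Lambda)$. If $w\in\HH$ and $|w-x|\le\rho$, then $I_w$ lies in the gap of $x$, so $F_w=g_x$. Also $|w-t|\ge0.9|x-t|$ for $t\in T$, so that $U(w)\le4\Lambda^2$ and $\psi(w)\le1$. Lemma \ref{laM} gives $|g_x(w)|\le e^KP(w)$. We let $\epsilon\to0$, so that $P$ is now the Poisson integral of $|g|$. By the semigroup property of the Poisson kernel,
$$\frac1{2\pi\rho}\int_{-\rho}^\rho P(x+s+iv)\,ds\le P(x+i(v+\rho))\le Mg(x).$$
The function $g_x$ is holomorphic on the disc $|w-x|\le\rho$ and real on its real diameter. By symmetry, the area integral of $|g_x|$ over this disc is at most $4\pi e^K\rho^2Mg(x)$. Cauchy's estimate, averaged over radii, gives (\ref{bern}) for $|u-x|\le\rho/2$.
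\end{proof}

From now on, constants may depend on $\sigma$ and on the exponents involved.

\begin{theorem}[Inverse Estimate]\label{thI}
Let $\sigma$ be admissible, $r\in\N$, $0<s\le r$, $1\le p\le\infty$, and
$$0<\tau<\frac1{s+1/p},\qquad\kappa:=\min\{1,\tau\}.$$
Then for all $n\in\N$, $g\in\Phi_{n,\sigma}$, $\delta>0$ and $f\in X^p$,
\begin{align}
\omega_r(g,\delta)_\tau&\le C(n\delta)^s\|g\|_p,\label{inv1}\\
\omega_r\Big(f,\frac1n\Big)_\tau^\kappa&\le\frac C{n^{s\kappa}}\Big[\sum_{k=1}^nk^{s\kappa-1}E(\Phi_{k,\sigma},f)_p^\kappa+\|f\|_p^\kappa\Big].\label{inv2}
\end{align}
\end{theorem}

\begin{proof}
Put $\gamma:=1/\tau-1/p>s$. The maximal operator is of weak type $(p,p)$, and $\tau<p$. By Kolmogorov's inequality (or trivially, if $p=\infty$),
\begin{equation}\label{kolm}
\int_B(Mg)^\tau\le C|B|^{\gamma\tau}\|g\|_p^\tau
\end{equation}
for measurable sets $B$. Let $0<h\le\min\{\delta,1/r\}$ and $\lambda_j:=2^{-j}/(rh)$, $j\ge0$. Then $|B_{\lambda_j}|\le C\min\{1,2^jnh\}$, and $B_{\lambda_j}=[0,1]$ for large $j$.

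For $x\in[0,1-rh]$ let $j$ be the least index with $x\in B_{\lambda_j}$. If $j\ge1$, then Theorem \ref{thB} with $\lambda_{j-1}$ gives
$$|\Delta_h^rg(x)|\le C_r(h\lambda_{j-1})^rMg(x)\le C2^{-js}Mg(x).$$
We use (\ref{kolm}) for these points and H\"older's inequality on $B_{\lambda_0}$. Since $\gamma>s$,
$$\int_0^{1-rh}|\Delta_h^rg|^\tau\le C\|g\|_p^\tau\sum_{j=0}^\infty2^{-js\tau}\min\{1,2^jnh\}^{\gamma\tau}\le C(nh)^{s\tau}\|g\|_p^\tau.$$
This is (\ref{inv1}).

The second estimate follows by Bernstein's telescoping argument. Write $E_k:=E(\Phi_{k,\sigma},f)_p$ and let $2^l\le n<2^{l+1}$. Choose $g_j\in\Phi_{2^j,\sigma}$ with $\|f-g_j\|_p\le E_{2^j}+\epsilon$, and put $g_{-1}:=0$. Then $g_j-g_{j-1}\in\Phi_{2^{j+1},\sigma}$. As $\omega_r(\cdot,\delta)_\tau^\kappa$ is sub-additive, (\ref{inv1}) yields
$$\omega_r\Big(f,\frac1n\Big)_\tau^\kappa\le C\|f-g_l\|_p^\kappa+C\sum_{j=0}^l\Big(\frac{2^j}n\Big)^{s\kappa}\|g_j-g_{j-1}\|_p^\kappa.$$
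For $\epsilon\to0$ we get the bound $Cn^{-s\kappa}\big[\|f\|_p^\kappa+\sum_{j=0}^l2^{js\kappa}E_{2^j}^\kappa\big]$. This implies (\ref{inv2}) because $E_k$ is non-increasing.
\end{proof}

Apart from its endpoint, the range of $\tau$ cannot be enlarged. The functions $f_n(x)=e^{-nx}$ used in \cite[Section 2]{G} belong to $\Phi_{2,\sigma_e}$. For them and large $n$, the left side of (\ref{inv2}) is at least $cn^{-\kappa/\tau}$ and the right side is at most $Cn^{-\kappa(s+1/p)}$. So (\ref{inv2}) fails for ELU if $\tau>1/(s+1/p)$.

\section{A Uniform Boundedness Principle with Rates for All Indices}\label{secUBP}

Let $X$ be a real Banach space. We consider remainders $E_n:X\to[0,\infty)$ such that for all $n\in\N$, $f,g\in X$ and $a\in\R$
\begin{equation}\label{ax}
\begin{gathered}
E_{2n}(f+g)\le E_n(f)+E_n(g),\qquad E_n(af)=|a|E_n(f),\\
E_{n+1}(f)\le E_n(f)\le D\|f\|_X.
\end{gathered}
\end{equation}
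These conditions follow from those of \cite[Theorem 3.1]{G}. There the constant $D=D_n$ may depend on $n$, but by monotonicity $D_1$ serves for all $n$. Errors of best approximation by $\Phi_{n,\sigma}$ satisfy (\ref{ax}), since $\Phi_{n,\sigma}+\Phi_{n,\sigma}\subset\Phi_{2n,\sigma}$.

\begin{theorem}[Uniform Boundedness Principle for All Indices]\label{thU}
Let $(E_n)$ satisfy (\ref{ax}), and let $S_\delta$, $\delta>0$, be continuous semi-norms on $X$. Let $\mu(\delta)>0$, and let $(\varphi(n))$ be a positive, non-increasing null sequence. Suppose that there are elements $h_n\in X$ such that for all $n\ge n_0$ and $\delta>0$
\begin{equation}\label{test}
\|h_n\|_X\le C_1,\qquad S_\delta(h_n)\le C_2\min\Big\{1,\frac{\mu(\delta)}{\varphi(n)}\Big\},\qquad E_{4n}(h_n)\ge c_3>0.
\end{equation}
Then for each positive, non-increasing null sequence $(\varepsilon_n)$ there is $f\in X$ with
\begin{alignat}{2}
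E_n(f)&\ge\varepsilon_n&\quad&\text{for all }n\ge n_0,\label{low}\\
S_\delta(f)&\le C\sum_{n=n_0}^\infty(\varepsilon_n-\varepsilon_{n+1})\min\Big\{1,\frac{\mu(\delta)}{\varphi(n)}\Big\}&&\text{for all }\delta>0.\label{smooth}
\end{alignat}
The constant $C$ depends only on $C_1$, $C_2$, $c_3$ and $D$.
\end{theorem}

The gliding hump proofs in \cite{DNW,G} place a new hump only after the error of the earlier ones has become negligible. This produces gaps of uncontrolled length. We avoid the gaps by choosing the sign of each hump. The device is taken from Sokal's proof of the classical uniform boundedness principle \cite{Sok}.

\begin{proof}
Choose $0<\theta\le1/2$ with $2DC_1\theta\le c_3/2$. For $0<t\le\varepsilon_{n_0}$ let $n(t)$ be the largest $n$ with $\varepsilon_n\ge t$. Put $a_k:=\theta^k\varepsilon_{n_0}$ and $l_k:=n(a_k)\ge n_0$ for $k\ge0$.

Let $f_{-1}:=0$, and suppose that $f_{k-1}$ has been defined. By (\ref{ax}) and (\ref{test}),
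$$2c_3a_k\le E_{4l_k}(2a_kh_{l_k})\le E_{2l_k}(f_{k-1}+a_kh_{l_k})+E_{2l_k}(f_{k-1}-a_kh_{l_k}).$$
So we can choose $f_k:=f_{k-1}\pm a_kh_{l_k}$ with $E_{2l_k}(f_k)\ge c_3a_k$. The $f_k$ converge to some $\tilde f\in X$, and $\|\tilde f-f_k\|_X\le2C_1\theta a_k$. Hence
$$E_{l_k}(\tilde f)\ge E_{2l_k}(f_k)-E_{l_k}(f_k-\tilde f)\ge c_3a_k/2.$$
Given $n\ge n_0$, let $k$ be the least index with $a_k\le\varepsilon_n$. Then $n\le l_k$ and $a_k\ge\theta\varepsilon_n$, so that $E_n(\tilde f)\ge c_3\theta\varepsilon_n/2$.

The numbers $w_n:=\min\{1,\mu(\delta)/\varphi(n)\}$ are non-decreasing, and $n(t)\ge l_k$ for $t\le a_k$. Since $n(t)=n$ exactly if $\varepsilon_{n+1}<t\le\varepsilon_n$, we get
$$S_\delta(\tilde f)\le C_2\sum_{k=0}^\infty a_kw_{l_k}\le\frac{C_2}{1-\theta}\sum_{k=0}^\infty\int_{a_{k+1}}^{a_k}w_{n(t)}\,dt\le2C_2\sum_{n=n_0}^\infty(\varepsilon_n-\varepsilon_{n+1})w_n.$$
Thus $f:=2\tilde f/(c_3\theta)$ has the stated properties.
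\end{proof}

\begin{corollary}\label{coU}
Let the hypotheses of Theorem \ref{thU} hold, and let $\omega$ be an abstract modulus of smoothness with (\ref{BS}). Then there is $f_\omega\in X$ such that
$$S_\delta(f_\omega)=O(\omega(\mu(\delta))),\qquad E_n(f_\omega)\ge\omega(\varphi(n))\quad\text{for all }n\in\N.$$
If $\omega$ only satisfies (\ref{odd}), the same holds for infinitely many $n$.
\end{corollary}

The last sentence recovers \cite[Theorem 3.1]{G}, without the condition $\varphi(\lambda x)\le C_\lambda\varphi(x)$ that is assumed there.

\begin{proof}
Put $u:=\mu(\delta)$ and $b:=\varphi(n_0)$. Under (\ref{BS}) take $\varepsilon_n:=\omega(\varphi(n))$. The sum in (\ref{smooth}) is at most $\int_0^b\min\{1,u/t\}\,d\omega(t)$. For $u\ge b$ this equals $\omega(b)\le\omega(u)$. For $u<b$, integration by parts turns it into
$$u\,\frac{\omega(b)}b+u\int_u^b\frac{\omega(t)}{t^2}\,dt.$$
By (\ref{quasi}) and (\ref{BS}), this is at most $C\omega(u)$. Since $E_n\ge E_{n_0}$ for $n<n_0$, multiplying $f$ by a constant takes care of the first indices.

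Under (\ref{odd}) choose indices $n_0<n_1<n_2<\dots$ such that $u_k:=\varphi(n_k)$ satisfies
$$\omega(u_{k+1})\le\tfrac12\omega(u_k),\qquad\omega(u_{k+1})/u_{k+1}\ge2\omega(u_k)/u_k.$$
Let $\varepsilon_n:=\omega(u_k)$ for the least $k$ with $n\le n_k$. The sum in (\ref{smooth}) is then at most
$$\sum_{u_k\le u}\omega(u_k)+u\sum_{u_k>u}\frac{\omega(u_k)}{u_k}\le2\omega(u)+4\omega(u),$$
and (\ref{low}) gives the lower estimate for all $n=n_k$.
\end{proof}

Neither (\ref{smooth}) nor the condition (\ref{BS}) can be improved under these hypotheses. To see this, let $X=\ell^1$, $\mu(\delta)=\delta$, $\varphi(n)=1/n$, $w_n=\min\{1,n\delta\}$ and
$$E_n(f):=\sum_{k\ge n}|f_k|,\qquad S_\delta(f):=\sum_{k\ge1}w_k|f_k|.$$
Then (\ref{test}) holds with $n_0=1$ if $h_n$ is the unit vector with index $4n$. Every $f$ with (\ref{low}) satisfies
$$S_\delta(f)=\sum_{n\ge1}(w_n-w_{n-1})E_n(f)\ge\sum_{n\ge1}(w_n-w_{n-1})\varepsilon_n=\sum_{n\ge1}(\varepsilon_n-\varepsilon_{n+1})w_n.$$
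For $\varepsilon_n=\omega(1/n)$ and $1/\delta\in\N$, this lower bound equals $\delta\sum_{n\le1/\delta}\omega(1/n)$, which is at least $\delta\int_\delta^1\omega(t)t^{-2}dt$. Hence the first conclusion of Corollary \ref{coU} forces (\ref{BS}) in this example.

\section{Sharpness}\label{secSharp}

\begin{corollary}[ELU, Softsign and Other Admissible Functions]\label{coE}
Let $\sigma$ be admissible and $r\in\N$. For each abstract modulus of smoothness $\omega$ with (\ref{BS}) there is $f_\omega\in C[0,1]$ such that
$$\omega_r(f_\omega,\delta)_\infty=O(\omega(\delta^r)),\qquad E(\Phi_{n,\sigma},f_\omega)_p\ge\omega(n^{-r})$$
for all $n\in\N$ and all $1\le p\le\infty$. If $\omega$ only satisfies (\ref{odd}), the same holds for infinitely many $n$. If some piece of $\sigma$ is not a polynomial, in particular for $\sigma_e$ and $\sigma_s$, then also $E(\Phi_{n,\sigma},f_\omega)_p\le C\omega(n^{-r})$.
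\end{corollary}

The following lemma supplies the resonance condition.

\begin{lemma}\label{laR}
For admissible $\sigma$ there are $\ell\in\N$ and $c_3>0$ such that $h_n(x):=\sin(2\pi\ell nx)$ satisfies $E(\Phi_{4n,\sigma},h_n)_1\ge c_3$ for all $n\in\N$.
\end{lemma}

\begin{proof}
Let $\delta:=1/(2\ell n)$. Then $\Delta_\delta^1h_n=-2h_n$, and therefore
$$\omega_1(h_n,\delta)_{1/3}^{1/3}\ge\int_0^{1/2}|h_n|=\frac1\pi.$$
Let $g\in\Phi_{4n,\sigma}$. We may assume $\|h_n-g\|_1\le1$, so that $\|g\|_1\le2$. Estimate (\ref{inv1}) with $r=s=p=1$ and $\tau=1/3$ gives $\omega_1(g,\delta)_{1/3}\le C/\ell$. Hence
$$1/\pi\le(C/\ell)^{1/3}+(2\|h_n-g\|_1)^{1/3}.$$
It remains to choose $\ell$ with $(C/\ell)^{1/3}\le1/(2\pi)$.
\end{proof}

\begin{proof}[Proof (of Corollary \ref{coE})]
We apply Corollary \ref{coU} with $X=C[0,1]$, $\mu(\delta)=\delta^r$, $\varphi(n)=n^{-r}$ and
$$E_n(f)=E(\Phi_{n,\sigma},f)_1,\qquad S_\delta(f)=\omega_r(f,\delta)_\infty.$$
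The functions of Lemma \ref{laR} satisfy (\ref{test}), since $\|h_n\|_\infty=1$ and $S_\delta(h_n)\le\min\{2^r,(2\pi\ell n\delta)^r\}$. The lower estimate carries over to all $p$ because $\|\cdot\|_p\ge\|\cdot\|_1$. The upper estimate follows from (\ref{direct}).
\end{proof}

The inverse estimate also identifies a whole class of functions for which (\ref{direct}) has the exact order.

\begin{corollary}[Explicit Counterexamples]\label{coX}
Let $\sigma$ be admissible with a piece that is not a polynomial. Let $0<\alpha<r$ and $1<p\le\infty$. Suppose that $f\in X^p$ satisfies
$$c\,\delta^\alpha\le\omega_r(f,\delta)_1,\qquad\omega_r(f,\delta)_p\le C\delta^\alpha$$
for small $\delta$ and some $c>0$. Then there are $c',C'>0$ such that for all $n\in\N$
$$c'n^{-\alpha}\le E(\Phi_{n,\sigma},f)_1\le E(\Phi_{n,\sigma},f)_p\le C'n^{-\alpha}.$$
\end{corollary}

\begin{proof}
The upper estimate follows from (\ref{direct}). Let $\tau:=1/(r+2)$, and define $0<\vartheta<1$ by $1=\vartheta/\tau+(1-\vartheta)/p$. H\"older's inequality gives $\omega_r(f,\delta)_1\le\omega_r(f,\delta)_\tau^\vartheta\,\omega_r(f,\delta)_p^{1-\vartheta}$. So $\omega_r(f,\delta)_\tau\ge c\delta^\alpha$ for small $\delta$, with a new constant.

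Apply (\ref{inv2}) to the errors in $L^1$, with $s=r$ and with $\ell n$ in place of $n$. We use the upper estimate for $k\le n$ and monotonicity for $k>n$. For large $\ell\in\N$ this gives
$$c\,(\ell n)^{(r-\alpha)\tau}\le Cn^{(r-\alpha)\tau}+C(\ell n)^{r\tau}E(\Phi_{n,\sigma},f)_1^\tau,$$
with constants independent of $\ell$ and $n$. Fix $\ell$ so large that $c\,\ell^{(r-\alpha)\tau}\ge2C$.
\end{proof}

For example, the Weierstrass function $f(x):=\sum_{j\ge1}2^{-j\alpha}\cos(2^{j+1}\pi x)$ satisfies the hypotheses with $p=\infty$. The upper bound follows by estimating each term. For the lower bound take $h=2^{-j-1}\le1/(2r)$ and integrate $\Delta_h^rf$ against $\cos(2^{j+1}\pi x)$ over $[0,1/2]$. By orthogonality, the integral has modulus $2^{r-2}2^{-j\alpha}$.

Finally, Theorem \ref{thU} also strengthens the known results for activation functions that are not admissible.

\begin{corollary}[Inverse Tangent and Logistic Function]\label{coL}
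Let $r\in\N$, $1\le p\le\infty$, and let $\omega$ satisfy (\ref{BS}). There are $f\in X^p$ and $\tilde f\in C[0,1]$ such that $\omega_r(f,\delta)_p$ and $\omega_r(\tilde f,\delta)_\infty$ are $O(\omega(\delta^r))$ and, for all $n\in\N$,
$$E(\Phi_{n,\sigma_a},f)_p\ge\omega\Big(\frac1{n^r}\Big),\qquad E(\Phi_{n,\sigma_l},\tilde f)_\infty\ge\omega\Big(\frac1{(n[1+\log_2n])^r}\Big).$$
\end{corollary}

\begin{proof}
Elements that satisfy (\ref{test}) for the $r$th modulus and $\mu(\delta)=\delta^r$ are constructed in \cite{G}. For $\sigma_a$ in $X^p$ with $\varphi(n)=n^{-r}$, see the proof of Corollary 4.2 there. For $\sigma_l$ in $C[0,1]$ with $\varphi(n)=(n[1+\log_2n])^{-r}$, see the proofs of Corollaries 4.3 and 4.4 there. Now apply Corollary \ref{coU}.
\end{proof}

\section{Conclusions}

Let $0<\alpha<r$. On the Lipschitz class defined by $\omega_r(f,\delta)_p=O(\delta^\alpha)$, ELU and softsign networks with $n$ neurons have the exact approximation order $n^{-\alpha}$ for every $1\le p\le\infty$. One Weierstrass function attains this order at all widths and in all these norms. In the worst case, arbitrarily large weights thus gain nothing over polynomials of degree $n$, not even a logarithmic factor. Conversely, Theorem \ref{thI} with $s$ slightly larger than $\alpha$ shows that $E(\Phi_{n,\sigma},f)_p=O(n^{-\alpha})$ implies $\omega_r(f,\delta)_\tau=O(\delta^\alpha)$ for every $\tau<1/(\alpha+1/p)$.

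Two problems are not settled here. The first is the endpoint $\tau=1/(s+1/p)$ of the inverse estimate, where free knot splines admit a characterization by Besov spaces \cite{Pet}. The second is the logarithmic factor for the logistic function in Corollary \ref{coL}. The method of Section \ref{secInv} would need, among other things, a counterpart of (\ref{turan}) for sums of logistic functions with an exponent that is linear in the number of terms. We do not know such an inequality.

\begin{thebibliography}{99}

\bibitem{ALRV} Almira, J.M., Lopez-de-Teruel, P.E., Romero-L\'opez, D.J., Voigtlaender, F.: Negative results for approximation using single layer and multilayer feedforward neural networks. arXiv:1810.10032

\bibitem{AO} Almira, J.M., Oikhberg, T.: Approximation schemes satisfying Shapiro's theorem. J. Approx. Theory 164, 534--571 (2012). Numbering as in arXiv:1003.3411

\bibitem{BS} Bari, N.K., Stechkin, S.B.: Best approximations and differential properties of two conjugate functions. Trudy Moskov. Mat. Obshch. 5, 483--522 (1956)

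\bibitem{BE} Borwein, P., Erd\'elyi, T.: A sharp Bernstein-type inequality for exponential sums. J. Reine Angew. Math. 476, 127--141 (1996)

\bibitem{DNW} Dickmeis, W., Nessel, R.J., van Wickeren, E.: Quantitative extensions of the uniform boundedness principle. Jahresber. Deutsch. Math.-Verein. 89, 105--134 (1987)

\bibitem{FY} Friedland, O., Yomdin, Y.: An observation on the Tur\'an--Nazarov inequality. arXiv:1107.0039

\bibitem{G} Goebbels, S.: On sharpness of error bounds for univariate approximation by single hidden layer feedforward neural networks. Results Math. 75 (2020). Numbering as in the sixth version of arXiv:1811.05199

\bibitem{G2} Goebbels, S.: On sharpness of error bounds for multivariate neural network approximation. arXiv:2004.02203

\bibitem{GKNV} Gribonval, R., Kutyniok, G., Nielsen, M., Voigtlaender, F.: Approximation spaces of deep neural networks. arXiv:1905.01208

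\bibitem{MM} Maiorov, V.E., Meir, R.: On the near optimality of the stochastic approximation of smooth functions by neural networks. Adv. Comput. Math. 13, 79--103 (2000)

\bibitem{Naz} Nazarov, F.L.: Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. St. Petersburg Math. J. 5, 663--717 (1994)

\bibitem{Pek} Pekarskii, A.A.: Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. Math. USSR Sb. 52, 557--574 (1985)

\bibitem{Pet} Petrushev, P.P.: Direct and converse theorems for spline and rational approximation and Besov spaces. In: Function Spaces and Applications, Lecture Notes in Math. 1302, pp. 363--377. Springer, Berlin (1988)

\bibitem{Ran} Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)

\bibitem{Sok} Sokal, A.D.: A really simple elementary proof of the uniform boundedness theorem. Amer. Math. Monthly 118, 450--452 (2011)

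\bibitem{St} Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)

\end{thebibliography}

\end{document}
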